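# One Scout Is Enough: Asymptotically Optimal Deterministic Path Inspection by UGV–UAV Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of unmanned ground vehicles (UGVs) and unmanned aerial vehicles (UAVs) that leaves a common start and must bring a UGV of speed $v_G$ to a goal. The road network is a known undirected graph with at most $k$ unknown blocked edges. All travel time is counted, and computation time is not. Let $S$ be the sum of the UAV speeds plus half the sum of the UGV speeds. For every fixed team with at least one UAV, we prove that the optimal deterministic competitive ratio on general graphs is $kv_G/S+o(k)$. Without a UAV, $m$ identical UGVs have ratio $\Omega(k/\log m)$. Thus, as $k\to\infty$, one scout of any positive speed raises the speedup of a ground fleet from at most logarithmic to linear. We also determine the effect of communication. For $n\le k$ robots of equal speed that include a UAV, global communication gives linear speedup once $k$ exceeds a fixed polynomial in $n$. With a bounded communication range, the ratio is $\Theta(k/\min\{n,\log k\})$, so linear speedup requires $k$ to be exponential in $n$.

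## I. Introduction

After a disaster, a relief team usually has a map of the roads but does not know which ones can still be used. It may have many ground vehicles and only a few aircraft. One would like all of these robots to contribute, so that doubling the team halves the time lost to blockages.

The Canadian Traveller Problem (CTP) [1] models this task for one vehicle. Nguyen and Akella [2] added a UAV scout and divided each candidate path into a prefix for the UGV and a suffix for the UAV. On $k+1$ disjoint paths, with free UAV transit and deadheading, their strategy has competitive ratio $2kv_G/(v_G+v_A)+1$, where $v_A$ is the UAV speed. They give no competitive guarantee on general graphs. They leave teams with several UGVs and UAVs, and limited communication range, to future work.

The difficulty on general graphs is that candidate paths overlap. Robots sent along different paths may all be stopped by the same few blockages. Long routes to a shared bottleneck can prevent ground vehicles from avoiding this duplication.

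In this paper, we show that a single scout removes the difficulty. It inspects the edges that candidate paths share, after which the whole team can work without duplication. The scout's preparation takes a vanishing fraction of the worst-case mission time, even if the scout is slow.

The main contributions, all for deterministic strategies and robots with a common start, are:

1. **The asymptotic ratio of every team with a UAV:** On general undirected graphs, with all flights paid for, the optimal ratio of a fixed team is $kv_G/S+o(k)$. This holds even if robots communicate only when they meet.
2. **The role of the scout:** For $m$ identical UGVs and one UAV of any positive speed, the coefficient of $k$ is less than $2/m$. Without the UAV, it is at least $1/(6\lceil\log_2(m+1)\rceil)$.
3. **The role of communication:** For $n$ robots of equal speed that include a UAV, global communication gives ratio $\Theta(k/n)$ when $n\le k^{1/36}$. A bounded range gives ratio $\Theta(k/\min\{n,\log k\})$ when $n\le k$, however many of the robots fly.

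Section II reviews related work, and Section III defines the problem. Sections IV and V prove the lower bounds. Sections VI and VII solve two inspection subproblems, which Section VIII combines into the algorithm. Section IX collects the results, and Section X concludes.

## II. Related Work

### A. Canadian Traveller Problem (CTP)

Bar-Noy and Schieber [3] introduced the CTP with at most $k$ blockages. Westphal [4] showed that its optimal deterministic ratio is $2k+1$. Zhang, Xu, and Qin [5] proved lower bounds for several communicating travellers. Shiri and Salman [6], [7] obtained optimal strategies for such teams on graphs made of edge-disjoint paths. These works concern ground travellers who see the status of an edge from its endpoints. Our upper bounds allow arbitrary overlap between paths and require robots to travel along edges to inspect them.

### B. UGV–UAV Cooperation

The closest work is [2], from which we take the inspection model and the assignment of prefixes to a UGV and suffixes to a UAV. A companion paper [8] evaluates bidirectional and multi-UAV strategies experimentally. Bhadoriya et al. [9] study UAV assistance with stochastic travel costs, and Otto et al. [10] analyze truck-and-drone delivery policies on damaged networks. We know of no earlier published tight competitive bound for mixed fleets in the model of [2] on general graphs.

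### C. Collective Exploration and Small Cuts

Linear speedup up to an additive term is known for the exploration of unknown trees [11], [12]. Those guarantees depend on the size of the tree, whereas ours do not depend on the size of the graph.

Our tree lower bounds adapt the hidden-prefix idea from parallel black-box search [13] and the alternation used in pointer chasing [14]. Our strategy for bounded range uses important cuts [15], through a known argument called anti-isolation [16]. It also uses $\varepsilon$-nets [17], in the manner of Kleinberg's detection sets [18]. Preparing exponentially many routes against a bounded number of failures is related to fault-tolerant reachability [19].

## III. Problem Formulation

### A. Graph Model

The robots know a finite undirected graph $G=(V,E,w)$ with positive edge lengths, a start $s$, and a goal $g\ne s$. An unknown set of at most $k$ edges is blocked, where $k\ge1$. The other edges are open. We assume that an open $s$–$g$ path exists, and write $L^*$ for the length of a shortest one.

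### B. UGV and UAV Motion

The team has $n$ robots, of which $m\ge1$ are UGVs. All start at $s$ and may wait at any time. Their speeds may differ, and $v_{\min}>0$ and $v_{\max}$ denote the smallest and largest. One *lead* UGV, of speed $v_G$, must reach $g$. Define

$$
S=\sum_{\text{UAVs } i}v_i+\frac12\sum_{\text{UGVs } i}v_i .
$$

UGVs move along edges. UAVs can fly along both open and blocked edges. When the roads are drawn as curves in the plane, UAVs can also deadhead in straight lines. Our lower bounds allow deadheading. Our algorithm flies only along edges, so it needs no drawing.

### C. Edge Status and Inspection

A UAV learns the status of an edge by flying its entire length. A UGV that enters a blocked edge discovers this at the damaged point and must turn back. It can therefore attempt a walk $Q$ and return within distance $2w(Q)$.

### D. Communication

With *global* communication, observations are shared instantly. With *local* communication, robots exchange information only within a fixed finite range $R\ge0$ that does not depend on the instance. Our local algorithm needs only $R=0$.

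### E. Competitive Ratio

Let $T$ be the arrival time of the lead UGV. The optimal deterministic competitive ratio of the team is

$$
\rho_k=\inf_{\text{strategies}}\ \sup_{\text{instances}}\ \frac{T}{L^*/v_G},
$$

where the supremum ranges over all graphs and all feasible sets of at most $k$ blockages. We write $\rho_k^{\rm glob}$ or $\rho_k^{\rm loc}$ when the communication model matters.

### F. Subproblems

Our algorithm repeatedly solves two subproblems:

1. **Team partitioning (Subproblem 1):** Given candidate walks that share no uninspected edge, divide their inspection among the robots.
2. **Inspection of shared edges (Subproblem 2):** Produce such walks cheaply, or make progress of a kind that can occur only a bounded number of times.

## IV. UGV-only: Worst-Case Analysis

In all our lower bounds, damaged points are at the midpoints of edges. An edge is *probed* when a UGV reaches its midpoint or a UAV finishes inspecting it. Since strategies are deterministic, the adversary may postpone the status of an edge until it is probed. The resulting fixed instance produces the same run.

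### A. Double-Tree Setting

Take two complete binary trees of depth $k$, rooted at $s$ and $g$, with edges of length $1/k$. Label their vertices by binary strings in the usual way, and give each edge the label of its deeper endpoint. Join each pair of equally labelled leaves by a *rung* of length $1$ with that label. Draw each tree, including its winding edges, inside a small disc, with the two discs at distance $1/2$.

The *wrong turn* of a string $u$ at level $j$ is $u_1\cdots u_{j-1}(1-u_j)$. We will block only edges labelled by wrong turns of a single string, so $L^*=3$. When using this graph, we scale time so that $v_{\max}=1$.

### B. Adversary Model

Suppose there is no UAV. Put $\beta=\lceil\log_2(m+1)\rceil$ and $h=\lfloor k/\beta\rfloor$. At time $i/2$, the adversary holds a string $u^i$ of length $i\beta$ with these properties:

- The edges blocked so far are the wrong turns of $u^i$ in the $g$-tree.
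- No UGV has visited a vertex of the $g$-tree whose label is a prefix or an extension of $u^i$.
- No UGV is on a rung whose label extends $u^i$.

The empty string satisfies them at time $0$. The vertices in the second property can be reached only by crossing a rung in the third property. They are therefore still unvisited at time $(i+1)/2$.

At that time, since $2^\beta>m$, some extension $u^{i+1}$ by $\beta$ bits has no UGV on any of its rungs. The adversary blocks its $\beta$ new wrong turns in the $g$-tree. These edges join unvisited vertices, so they have not been probed, and all three properties are restored.

After $h$ steps, at most $k$ edges are blocked and $g$ is unvisited. Hence $T\ge h/2$, which gives the following bound.

**Theorem 1.** *A team of $m$ UGVs with no UAV satisfies, even with global communication,*

$$
\rho_k\ge\frac{v_G}{6v_{\max}}\left\lfloor\frac{k}{\lceil\log_2(m+1)\rceil}\right\rfloor .
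$$

## V. Cooperative UGV–UAV: Worst-Case Analysis

### A. Disjoint Paths

We adapt the standard construction [2], [4]. Join $s$ and $g$ by $k+1$ internally disjoint paths, each with $\ell$ edges of length $1/\ell$. A newly probed edge is declared blocked exactly when it is the last unprobed edge of its path and another path still has an unprobed edge. Simultaneous probes are ordered arbitrarily. This blocks $k$ edges, and all edges are probed by the first time $T_0\le T$ at which a UGV reaches $g$.

By then, a UAV of speed $v$ has probed at most $\ell vT_0$ edges. Before $T_0$, a UGV moves in a tree of depth $1$. It covers every visited segment twice, except those between $s$ and its final position. A UGV of speed $v$ therefore visits total length at most $(vT_0+1)/2$. Allowing one partly visited edge per path, it probes at most $\ell(vT_0+1)/2+k+1$ edges. Summing over the team gives

$$
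(k+1)\ell\le \ell(ST_0+m/2)+m(k+1).
$$

Since $L^*=1$, letting $\ell\to\infty$ proves the next theorem.

**Theorem 2.** *Every team satisfies $\rho_k\ge(k+1-m/2)\,v_G/S$, even with global communication and free deadheading.*

### B. Local Communication

We now allow any number of UAVs and return to the double tree. We take the graph large enough that $nR\le1/4$ in units of the rung length. The adversary will alternate between the two trees, so that information must repeatedly travel between them.

Each robot probes at most $2k^2$ distinct tree edges by time $k$. Put $\beta=\lceil\log_2(2nk^2+1)\rceil$ and $h=\lfloor k/\beta\rfloor$. We may assume $h\ge2$, since the bound below is otherwise trivial.

We construct strings $u^i$ of length $i\beta$ and edge sets $J_1,\dots,J_h$, starting with the empty string $u^0$. Let $\mathcal R_i$ be the run up to time $k$ when the blocked set is $J_1\cup\dots\cup J_i$. We continue each run even if the lead UGV arrives earlier.

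Choose an extension $u^{i+1}$ of $u^i$ such that no tree edge probed in $\mathcal R_i$ has a label beginning with $u^{i+1}$. This is possible because each probed edge excludes at most one of the $2^\beta$ choices. Let $J_{i+1}$ consist of the $\beta$ new wrong turns, taken in the $s$-tree for even $i$ and in the $g$-tree for odd $i$. The actual run is $\mathcal R_h$.

For $i<h$, let $t_i$ be the first time $\mathcal R_i$ probes $J_{i+1}$, with $t_i=k$ if it never does. By construction, $\mathcal R_i$ probes no edge of $J_{i+2}$. We claim that

$$
t_{i+1}\ge\min\{k,\ t_i+1/4\}\qquad(0\le i\le h-2).
$$

To see this, compare $\mathcal R_i$ and $\mathcal R_{i+1}$, which agree until $t_i$. Call a robot *affected* once its observations differ between the runs, including the presence or absence of a message. A robot becomes affected by probing $J_{i+1}$, or by being within range of an affected robot in one of the runs. At that moment, its position is still the same in both runs.

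By induction on $j$, the $j$th affected robot is, at time $t$ and in both runs, within distance $t-t_i+jR$ of the disc containing $J_{i+1}$. No affected robot therefore reaches the other disc before $t_i+1/4$. Unaffected robots behave as in $\mathcal R_i$ and do not probe $J_{i+2}$. This proves the claim, and so $t_{h-1}\ge(h-1)/4$.

Finally, consider the vertices of both trees whose labels begin with a given wrong turn of $u^h$. Only two edges join this set to the rest of the graph, and one is blocked. Every simple open $s$–$g$ path avoids these sets, so it uses the edges labelled $u^h$. The run $\mathcal R_{h-1}$ never probes those edges, and it agrees with $\mathcal R_h$ until $t_{h-1}$. Hence $T\ge t_{h-1}$.

**Theorem 3.** *Every team of $n$ robots satisfies*

$$
\rho_k^{\rm loc}\ge\frac{v_G}{12v_{\max}}\left(\left\lfloor\frac{k}{\lceil\log_2(2nk^2+1)\rceil}\right\rfloor-1\right).
$$

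## VI. Team Partitioning (Subproblem 1)

In Sections VI–VIII, the team has at least one UAV, and we designate one as the *scout*. We scale time so that $v_{\min}=1$, which gives $n\le2S$. Constants in $O(\cdot)$ are absolute.

Every procedure starts and ends with all robots at $s$, where they pool their observations. Robots without a task wait there. Observations made by a UAV in transit are ignored.

### A. Setup

Let $H$ be the graph of edges not known to be blocked. Write $d$ for distance in $H$, $d_o$ for distance along edges known to be open, and $d_G$ for distance in $G$. Then $d_G\le d\le d_o$. Over time, $d$ can only increase and $d_o$ can only decrease.

Fix $0<\varepsilon\le1$ and put $\Lambda=1+\varepsilon$. The algorithm works in *phases*. At the start of a phase it sets $L=\Lambda\,d(s,g)$. **Within a phase, we divide all lengths and times by $L$.**

Put $X=S/\varepsilon$ and $M=\lceil X\rceil$. Two further integers, $N\ge M$ and $\lambda\ge1$, depend on the communication model. With global communication, $N=M$ and $\lambda=1$. With local communication, they are the integers of size $2^{O(M)}$ given by Lemma 6. Define

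$$
\eta=\frac1{2S},\qquad \sigma=\frac{\varepsilon\eta}{4},\qquad r=\frac{\sigma}{60\lambda N},\qquad \delta=\frac{\varepsilon r}{36},
$$

$$
W=\left\lceil\frac{8N}{\sigma}\right\rceil,\qquad p=\frac1{3W},\qquad \theta=\frac{p^3\delta}{5}.
$$

These choices imply

$$
6r\lambda N\le\frac1S,\qquad 4\delta\le\frac1S,\qquad 9rM\le\frac\sigma4,\qquad 2r\le\eta. \tag{1}
$$

### B. Checkpoints and Labels

A phase maintains a growing set $Z$ of vertices called *checkpoints*, initially $\{s,g\}$. Every checkpoint will satisfy

$$
d_G(s,z)+d_G(z,g)\le\Lambda. \tag{2}
$$

The scout can thus fly between any two checkpoints in time $O(1)$.

A pair $z,z'\in Z$ is *settled* if $d(z,z')>\eta$ or $d(z,z')=d_o(z,z')$. A settled pair stays settled. To settle a pair, the scout flies to $z$. It then repeatedly inspects a shortest $z$–$z'$ path in $H$ and returns to $z$, until the pair is settled. Each attempt takes at most $2\eta=1/S$, and each attempt but the last finds a new blockage. Settling a pair therefore takes time $O(1)+b/S$ if it finds $b$ blockages.

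A phase is divided into *epochs*. Each epoch first settles all pairs and then computes the labels

$$
D(z)=\min\{d_o(s,z),\ \Lambda-d_G(z,g)\},\qquad z\in Z.
$$

The labels stay fixed during the epoch. They lie in $[0,\Lambda]$ and never increase between epochs, and $D(s)=0$.

A *hop* is a walk $Q$ in the current graph $H$ from a checkpoint $z$ to a checkpoint $z'$. As in Bellman–Ford relaxation, its *gain* is

$$
\operatorname{gain}(Q)=D(z')-D(z)-w(Q).
$$

**Lemma 4.** *Labelled checkpoints with $d(z,z')\le\eta$ satisfy $|D(z)-D(z')|\le d(z,z')$. Moreover, if a hop $Q$ from $z$ to $z'$ has positive gain, then:*

*(a) $w(Q)>\eta$, and $Q$ was not known to be open when the labels were computed.*

*(b) An open $s$–$z$ path of length $D(z)$ is known, and $D(z)+w(Q)+d_G(z',g)<\Lambda$. In particular, every vertex of $Q$ satisfies (2).*

*(c) If $Q$ is found to be open, the next label computation lowers $D(z')$ by at least $\operatorname{gain}(Q)$.*

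*Proof.* When the labels are computed, the triangle inequality gives $|D(z)-D(z')|\le d_o(z,z')$. A pair with $d(z,z')\le\eta$ already had $d=d_o$ at that time, because it was settled. This proves the first statement and (a).

Positive gain implies

$$
D(z)<\Lambda-d_G(z',g)-w(Q)\le\Lambda-d_G(z,g).
$$

Thus $D(z)$ equals the first term in its definition, which proves (b). If $Q$ is found to be open, then $d_o(s,z')\le D(z)+w(Q)$, which proves (c). ∎

### C. Inspecting a Batch

A *batch* is a list of $M$ hops, each of gain at least $\sigma/4$, such that no uninspected edge lies on two of them.

**Lemma 5.** *In time at most $\Lambda M/S+8$, the team can either find an open hop in a given batch or find $M$ new blockages. No communication away from $s$ is needed.*

*Proof.* Extend each hop backward to $s$ by the open path in Lemma 4(b), and forward to $g$ by a shortest path in $G$. Each resulting route has length at most $\Lambda$.

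A UGV follows its route to the end of the hop or the first blockage, and returns to $s$. This costs distance at most $2\Lambda$ per hop. A UAV flies its routes alternately from $s$ to $g$ and from $g$ to $s$. This costs at most $\Lambda$ per hop, plus at most $\Lambda$ for a final return.

In time $t$, the team can therefore handle at least $St/\Lambda-2n$ hops. This is $M$ when $t=\Lambda(M+2n)/S\le\Lambda M/S+8$. If no hop is open, each reveals a new blockage. These blockages are distinct by the definition of a batch. ∎

## VII. Inspection of Shared Edges (Subproblem 2)

### A. Bundles

Batches are made from hops that overlap only near their ends. Let $x,y\in Z\cup\{\bot\}$, where $\bot$ means that no common endpoint is prescribed. An *$(x,y)$-bundle* is a list of $N$ hops, each of gain at least $\sigma/2$. Each hop is divided into a *prefix*, a *core*, and a *suffix*, any of which may be a single vertex, such that:

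- The cores are pairwise edge-disjoint.
- If $x=\bot$, the prefixes have no edges. Otherwise, they start at $x$ and have length at most $3r$.
- If $y=\bot$, the suffixes have no edges. Otherwise, they end at $y$ and have length at most $3r$.

Once all prefixes and suffixes are known to be open, any $M$ of the hops form a batch. Within an epoch, the labels are fixed and $H$ only shrinks. Hence a pair $(x,y)$ that has no bundle cannot acquire one.

### B. Selecting Bundles in Advance

With local communication, the scout inspects both ends of a bundle. It cannot afford to fly between the ends after every blockage. It will instead prepare enough prefixes to withstand $M$ blockages near $y$. We use two published results.

**Important cuts** [15, Section 8.2]. Let $y\ne y'$ be vertices of a graph, and let $c$ be a positive integer. There is a family of at most $4^c$ edge cuts separating $y$ from $y'$, each of size at most $c$, with the following property. For every $y$–$y'$ cut of size at most $c$, the vertices it leaves connected to $y$ are also left connected to $y$ by some single cut in the family.

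**The $\varepsilon$-net theorem** [17]. Suppose a finite set system has VC dimension at most $a\ge1$, and each of its sets has probability at least $\alpha$ under some distribution. Then some $O((a/\alpha)\log(2a/\alpha))$ points meet all its sets.

For a connected graph $U$ with root $y$, a *region* is the vertex set of the component of $y$ after at most $M$ edges are deleted.

**Lemma 6.** *Let $\kappa=(M+1)4^{M+1}$ and $N=2M\kappa$. There is an integer $\lambda=2^{O(M)}$, depending only on $M$, with the following property. Let $\mathcal K$ be a family of regions, and give each $K\in\mathcal K$ a list $Y_K$ of $N$ vertices of $K$, with repetitions allowed. Then we can select at most $\lambda$ lists so that every $K\in\mathcal K$ contains at least $2M$ entries of one selected list.*

*Proof.* Say that a list *serves* $K$ if at least $2M$ of its entries lie in $K$. We first show that, for any $K_0,\dots,K_\kappa\in\mathcal K$, some $Y_{K_i}$ serves some $K_j$ with $j\ne i$.

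Suppose not. Since $N>(2M-1)\kappa$, each $Y_{K_i}$ has an entry $u_i$ that belongs to no other $K_j$. Add a new vertex $y'$ adjacent to all the $u_i$. The boundary of $K_i$ now has at most $M+1$ edges. Some cut in the family above, with $c=M+1$, therefore leaves $u_i$ connected to $y$. That cut must contain the edge $u_iy'$. These are $\kappa+1$ distinct edges, but the cuts contain at most $\kappa$ edges altogether, a contradiction.

Now draw $K_0,\dots,K_\kappa$ independently from any distribution on $\mathcal K$. By symmetry and the union bound, $Y_{K_0}$ serves $K_1$ with probability at least $\alpha=(\kappa+1)^{-2}$. The minimax theorem then gives a distribution on lists that serves every $K\in\mathcal K$ with probability at least $\alpha$.

Consider the set system whose points are the lists and whose sets are $\{Y:Y\text{ serves }K\}$. Given $a$ lists, take a minimal subtree of $U$ containing $y$ and all their entries. Cut it at $y$, at the entries, and at its branch vertices, obtaining at most $2aN$ paths.

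An entry belongs to $K$ exactly when its tree path from $y$ crosses the boundary of $K$ an even number of times. At most $M$ of the paths cross that boundary an odd number of times, and these paths determine which entries lie in $K$. There are thus at most $(2aN+1)^M$ possibilities. Shattering $a$ lists requires $2^a\le(2aN+1)^M$, so the VC dimension is $O(M^2)$. The $\varepsilon$-net theorem completes the proof. ∎

### C. Turning a Bundle into a Batch

**Lemma 7.** *Suppose an $(x,y)$-bundle exists. In either communication model, there is a procedure* Prepare$(x,y)$ *that takes time $O(1)+b/S$, where $b$ is the number of blockages it finds. It ends with at least one of these outcomes:*

*(i) It produces a batch.*

*(ii) It has found $b\ge M$ blockages.*

*(iii) No $(x,y)$-bundle remains.*

*Proof.* **Case 1: Global communication.** If $x\ne\bot$, a UGV drives to $x$ using Lemma 4(b). If $y\ne\bot$, the scout flies to $y$. They choose a bundle. The UGV inspects its prefixes and the scout inspects its suffixes, returning to $x$ and $y$ after each one. This attempt takes at most $6rN\le1/S$.

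If they find no blockage, they have a batch. Otherwise, they repeat while an $(x,y)$-bundle exists. They then return to $s$.

**Case 2: Local communication, with $x=\bot$ or $y=\bot$.** At most one end needs inspection. The scout carries out the procedure of Case 1 alone.

**Case 3: Local communication, with $x,y\in Z$.** The scout first flies to $x$. Whenever no $(x,y)$-bundle remains, it returns to $s$ with outcome (iii).

Let $U$ be the union of all walks in $H$ from $y$ of length at most $3r$. Let $\mathcal K$ consist of the regions $K$ of $U$ for which some $(x,y)$-bundle has all its cores ending in $K$. Fix one such bundle for each $K$, and let $Y_K$ list the ends of its cores.

Lemma 6 selects at most $\lambda$ of these bundles. The scout inspects all their prefixes, in time at most $6r\lambda N\le1/S$. If it finds a blockage, it recomputes $U$ and the selection and tries again. Otherwise, it fixes $U$, $\mathcal K$, and the selection, and flies to $y$.

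At $y$, the scout will inspect only edges of $U$. Let $F$ be the set of blockages found there. If $|F|\ge M$, it returns to $s$ with outcome (ii).

Suppose that $|F|<M$ and an $(x,y)$-bundle still exists. Let $K$ be the component of $y$ in $U-F$. The bundle's suffixes lie in $U-F$, so its cores end in $K$. It was also a bundle when $\mathcal K$ was fixed, and therefore $K\in\mathcal K$.

Some selected bundle thus has at least $2M$ cores ending in $K$. Its cores are edge-disjoint, so at least $M$ of these avoid $F$. Take $M$ such hops, and replace each suffix by a shortest path to $y$ in $U-F$.

Each new suffix has length at most $9rM$. Indeed, deleting $F$ splits a shortest-path tree of $U$ rooted at $y$ into at most $M$ subtrees, each of diameter at most $6r$. A vertex of $K$ can reach $y$ while visiting each subtree at most once. The edges between successive subtrees have length at most $3r$.

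By (1), the modified hops have gain at least $\sigma/4$. Their prefixes are known to be open. The scout inspects the new suffixes in time at most $18rM^2\le1/S$, using $N\ge M^2$. If all are open, it returns to $s$ with a batch. Otherwise, $F$ grows and it tries again.

In all three cases, every attempt takes at most $1/S$, and all but at most two attempts find a new blockage. The remaining travel takes time $O(1)$. ∎

### D. Locating a Bottleneck

We now consider the situation in which no pair has a bundle. Call a hop *promising* if its gain is at least $\sigma$. Its *head* is its longest initial subwalk of length at most $r$. Its *tail* is the longest final subwalk of length at most $r$ in what remains. The rest is its *middle*. Subwalks consist of whole edges, and the measure of a walk means the measure of its edge set.

**Lemma 8.** *If no pair $(x,y)$ has a bundle, then there is a probability measure $\mu$ on $E$ under which the middle of every promising hop has measure at least $p^3$.*

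*Proof.* There are finitely many promising hops, since each has length less than $\Lambda$. Suppose that no such $\mu$ exists. By the minimax theorem, there is a random promising hop whose middle contains each fixed edge with probability at most $p^3$. We construct a bundle from it.

*Choosing the ends.* Start with $x=y=\bot$. Suppose that $x=\bot$ and, with probability at least $p$, the hop starts within $d$-distance $2r$ of some fixed checkpoint. Then set $x$ to that checkpoint and condition on this event. Use the same rule for $y$ and the end of the hop. Continue until neither rule applies.

We condition at most twice, so each edge now lies in the middle with probability at most $p$. If $x=\bot$, each edge also lies in the head with probability less than $p$. This is because two hops whose heads share an edge start within distance $2r$ of each other. The same holds for tails if $y=\bot$.

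If $x\ne\bot$, form the prefix from a shortest path in $H$ from $x$ to the start of the hop, followed by the head. It has length at most $3r$. By Lemma 4, this lowers the gain by at most $4r$. If $x=\bot$, use a prefix with no edges. Form the suffix symmetrically, and let the core be the remaining walk, shortened to a simple path.

The resulting random hop has gain at least $\sigma-8r\ge3\sigma/4$. Each edge lies in its core with probability at most $3p=1/W$.

*Making the cores disjoint.* Replace every edge $e$ of $H$ by two opposite arcs, each of capacity $1$ and cost $w(e)$. Add a source, a sink, and the following arcs of unlimited capacity:

- For each possible prefix $A$, from checkpoint $z$ to vertex $u$, add an arc from the source to $u$ of cost $D(z)+w(A)$.
- For each possible suffix $B$, from vertex $u$ to checkpoint $z'$, add an arc from $u$ to the sink of cost $w(B)+\Lambda-D(z')$.

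All costs are nonnegative. A source–sink path describes a hop, and its cost is $\Lambda$ minus the gain of that hop. Multiplying our distribution by $W$ gives a feasible flow of value $W$ and cost at most $W(\Lambda-3\sigma/4)$.

Take an integral minimum-cost flow of value $W$. It contains no directed cycle, since edge lengths are positive. It therefore decomposes into $W$ hops with edge-disjoint cores. If fewer than $N$ of them had gain at least $\sigma/2$, its cost would exceed

$$
(W-N)(\Lambda-\sigma/2)\ge W(\Lambda-\sigma/2)-2N\ge W(\Lambda-3\sigma/4).
$$

So $N$ of the hops form an $(x,y)$-bundle, a contradiction. ∎

### E. Surveying the Bottleneck

The scout uses $\mu$ to place new checkpoints. Call an edge *anchored* if it is known to be open and each of its endpoints is within $d_o$-distance $\delta$ of a checkpoint.

**Lemma 9.** *Suppose no pair has a bundle. There is a procedure* Survey *that adds at most $3/\theta$ checkpoints satisfying (2) and takes time $O(1/\theta)+b/S$, where $b$ is the number of blockages it finds. If a hop is promising before the survey and still lies in $H$ afterward, then its middle contains an anchored edge.*

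*Proof.* Take $\mu$ from Lemma 8. A *piece* is a subwalk of a hop that is promising at the start of the survey. Call it *short* if its length is at most $\delta$, and *heavy* if its measure is at least $\theta$.

Divide the middle of a promising hop by alternately taking a maximal short piece, possibly empty, and one further edge. Each such pair has length greater than $\delta$, so there are at most $4/\delta+1\le5/\delta$ pieces. The middle therefore contains a heavy single edge or a heavy short piece.

The scout first inspects all heavy single edges, of which there are at most $1/\theta$. The endpoints of the open ones become checkpoints.

Next, it chooses a maximal family of pairwise edge-disjoint heavy short pieces, called *seeds*. There are at most $1/\theta$ seeds. It visits the first vertex of each seed in turn. From there, it repeatedly inspects a heavy short piece that

- shares an edge with the seed,
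- has no edge known to be blocked, and
- shares no edge with a previously accepted piece,

until none is left. Each inspection, including the return, takes at most $4\delta\le1/S$. If the piece is open, it is *accepted*, and its first vertex becomes a checkpoint. Otherwise, a new blockage has been found.

Accepted pieces are heavy and edge-disjoint, so there are at most $1/\theta$ of them. This gives the bounds on time and on the number of checkpoints. All vertices involved satisfy (2) by Lemma 4(b).

Now consider a promising hop that remains in $H$. If its middle contains a heavy single edge, that edge is anchored. Otherwise, its middle contains a heavy short piece. This piece shares an edge with some seed and has no known blockage. When the scout left that seed, the piece must therefore have shared an edge with an accepted piece. That edge is anchored. ∎

## VIII. Team Partition Algorithm

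Algorithm 1 describes one phase. The team runs phases until the lead UGV is sent to $g$. The algorithm does not need to know $k$.

**Algorithm 1: One phase of team inspection**

1. Set $L=\Lambda\,d(s,g)$, rescale so that $L=1$, and set $Z=\{s,g\}$.
2. Begin an epoch by settling all checkpoint pairs and computing the labels.
3. If $d_o(s,g)<\Lambda$, send the lead UGV along a shortest known open path and stop. Otherwise, if $d(s,g)>1$, end the phase.
4. While some pair $(x,y)$ has a bundle:
   - Run Prepare$(x,y)$.
   - If it produces a batch, inspect the batch using Lemma 5.
   - If a hop of that batch is open, go to step 2.
5. Run Survey and go to step 2.

### A. Number of Surveys

The following bound depends on neither $k$ nor the graph. The idea is that every survey anchors a new location on any short $s$–$g$ path that survives it, and such a path has room for only a few locations.

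**Lemma 10.** *A phase contains at most $5/r$ surveys.*

*Proof.* Fix any epoch that reaches step 4. At that moment, $H$ contains a simple $s$–$g$ path $P$ of length at most $1$. This path was in $H$ throughout all earlier epochs. We show that those epochs contain at most $4/r+1$ surveys. Since $4/r+2\le5/r$, the lemma follows.

We mark one new edge of $P$ for each earlier survey, maintaining two properties:

1. Every marked edge is anchored.
2. Every subpath of $P$ containing two marked edges has length greater than $r/2$.

Grouping the marked edges into consecutive pairs shows, by the second property, that there are at most $4/r+1$ of them.

Consider an earlier epoch that ends in a survey. Cut $P$ at the endpoints of the edges marked before this epoch. This gives at most $8/r+3\le9/r$ segments. Each cut vertex has a *link*, a known open path of length at most $\delta$ to a checkpoint. We link $s$ and $g$ to themselves.

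Adding links to both ends of every segment gives a chain of hops from $s$ to $g$. Its total length is at most

$$
1+\frac{18\delta}{r}=1+\frac\varepsilon2 .
$$

This epoch passed step 3, so $D(g)=\Lambda$. The gains along the chain telescope, and their sum is at least $\varepsilon/2$. By Lemma 4(a), fewer than $2/\eta$ of the hops have positive gain. One hop $Q$ therefore has gain at least $\varepsilon\eta/4=\sigma$.

Again by Lemma 4(a), the segment of $Q$ is not a marked edge, so it contains no marked edge. The hop $Q$ remains in $H$ during the survey. Lemma 9 thus gives an anchored edge $e$ in its middle.

The links have length at most $\delta\le r$, so $e$ lies in the segment. The part of $Q$ from its start through $e$ has length greater than $r$. So does the part from $e$ through its end, with $e$ included. Removing the links leaves more than $r-\delta\ge r/2$ in each case. All previously marked edges lie outside the segment, so marking $e$ preserves both properties. ∎

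### B. Cost of a Phase

By Lemmas 9 and 10, the number of checkpoints is at most

$$
\bar z=2+\frac{15}{r\theta}.
$$

Every epoch except the last ends with a survey or an open hop. An open hop lowers a label by at least $\sigma/4$, and labels lie in $[0,2]$. The number of epochs is therefore at most $8\bar z/\sigma+5/r+1=O(\bar z/\sigma)$.

Charge time $\Lambda/S$ to each new blockage. The remaining costs are as follows.

- **Settling pairs:** Each pair is settled at most once, for a total of $O(\bar z^2)$.
- **Surveys:** Their total is $O(1/(r\theta))=O(\bar z)$.
- **Iterations of step 4 that find an open hop:** There is at most one per epoch. It costs $O(1+M/S)=O(1/\varepsilon)$.
- **Other iterations that find at least $M$ blockages:** Each costs $O(1)$ by Lemmas 5 and 7. Since $M\ge S/\varepsilon$, a further charge of $O(\varepsilon/S)$ per blockage covers this cost.
- **All remaining iterations:** Each costs $O(1)$ and ends with outcome (iii). This happens at most once per pair in an epoch, and hence $O(\bar z^2)$ times per epoch.

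In particular, the phase terminates. Undoing the rescaling, a phase that finds $b$ blockages takes time at most

$$
L\left((1+O(\varepsilon))\frac bS+O\!\left(\frac{\bar z^3}{\sigma}\right)\right). \tag{3}
$$

This includes the final drive, if there is one.

### C. Competitive Ratio

Every phase has $L\le\Lambda L^*$, because $H$ contains the shortest open path. From one phase to the next, $L$ grows by a factor greater than $\Lambda$. There are therefore finitely many phases, and their values of $L$ sum to at most $4L^*/\varepsilon$. Each blockage is new only once. Summing (3) gives

$$
\frac{T}{L^*}\le(1+O(\varepsilon))\frac kS+O\!\left(\frac{\bar z^3}{\sigma\varepsilon}\right).
$$

We have $1/\sigma=8X$ and $1/\varepsilon\le X$. With global communication, $1/r$ and $W$ are $O(X^2)$, and $1/\delta=O(X^3)$. Hence $1/\theta=O(X^9)$ and $\bar z=O(X^{11})$, so the additive term is $O(X^{35})$. With local communication, $N$ and $\lambda$ are $2^{O(X)}$, and so is the additive term.

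Dividing $\varepsilon$ by an absolute constant and restoring the unit of speed gives our main theorem.

**Theorem 11.** *Consider any team with at least one UGV and at least one UAV, all starting at $s$. Let $0<\varepsilon\le1$ and $X=S/(\varepsilon v_{\min})$. On general undirected graphs, with all travel counted,*

$$
\rho_k^{\rm glob}\le(1+\varepsilon)\frac{v_G}{S}\,k+\frac{v_G}{v_{\min}}\,O(X^{35}),
$$

$$
\rho_k^{\rm loc}\le(1+\varepsilon)\frac{v_G}{S}\,k+\frac{v_G}{v_{\min}}\,2^{O(X)}.
$$

*Together with Theorem 2, this shows that every fixed team of this kind satisfies, in both communication models,*

$$
\lim_{k\to\infty}\frac{\rho_k}{k}=\frac{v_G}{\sum_{\text{UAVs } i}v_i+\frac12\sum_{\text{UGVs } i}v_i}.
$$

## IX. Results

### A. One Scout and a Ground Fleet

For $m$ UGVs of speed $v_G$ and one UAV of speed $v_A>0$, Theorem 11 gives

$$
\rho_k=\frac{2v_G}{mv_G+2v_A}\,k+o(k).
$$

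The coefficient is below $2/m$ however small $v_A$ is. By Theorem 1, removing the UAV raises it to at least $1/(6\lceil\log_2(m+1)\rceil)$. A scout that adds almost nothing to $S$ thus improves the asymptotic ratio by a factor $\Omega(m/\log m)$.

For $m=1$, the coefficient is $2v_G/(v_G+2v_A)$. This is smaller than the coefficient $2v_G/(v_G+v_A)$ of the strategy in [2], which was derived for disjoint paths and free UAV repositioning.

### B. Teams of Equal Speed

**Corollary 12.** *For $n$ robots of equal speed, with $2\le n\le k$, the optimal deterministic competitive ratio satisfies the following bounds.*

| Team | Communication | Competitive ratio |
|---|---|---|
| No UAV | Global or local | $\Omega(k/\log n)$ |
| At least one UAV | Local | $\Theta(k/\min\{n,\log k\})$ |
| At least one UAV, $n\le k^{1/36}$ | Global | $\Theta(k/n)$ |

*Proof.* Take all speeds to be $1$, so that $n/2\le S\le n$, and note that $\rho_k\ge1$. The first row follows from Theorem 1. The third follows from Theorems 2 and 11 with $\varepsilon=1$, since $n^{35}\le k/n$.

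The lower bound in the second row combines Theorems 2 and 3. For the upper bound, use only $n'=\min\{n,\max\{2,\lfloor c\log k\rfloor\}\}$ robots, including the lead UGV and a UAV. For a sufficiently small absolute constant $c>0$, Theorem 11 gives ratio $O(k/n'+\sqrt k)=O(k/n')$. ∎

In particular, the exponential dependence on team size in the local bound of Theorem 11 is necessary.

### C. Limitations and Discussion

The bounds concern travel time. Each planning step is a finite computation, but we do not claim a polynomial-time implementation. The additive terms are large and grow as the scout slows down, so they do not give useful numerical guarantees for small $k$. We also assume a common start, reliable inspection, and unlimited battery life.

## X. Conclusion and Future Work

We determined the asymptotic deterministic competitive ratio of every fixed team that includes a UAV and leaves from a common start, on general undirected graphs. Each UAV contributes its full speed, and each UGV contributes half of its speed. One scout is enough for these contributions to add, whereas a fleet of identical UGVs alone obtains at most logarithmic speedup. Global communication leaves the limiting constant unchanged. For teams of equal speed, however, it reduces the number of blockages needed for linear speedup from exponential to polynomial in the team size.

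The best exponent of that polynomial remains open, as does its dependence on the number of scouts. Other directions include the exact constant for randomized strategies, efficient implementations, and scouts that must recharge on a UGV.
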